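# Unified Norm Approximation for Mean-Field Particle Systems with Deterministic Singular Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory replaces $N$ interacting particles by $N$ independent ones. This is accurate for a few particles at a time but not for the whole system, whose weak correlations add up to an effect of order one. For diffusing particles, Girsanov's theorem supplies the missing factor. We identify this factor for deterministic particles with singular forces, without noise or cutoff. The full $N$-particle law is close in total variation to the mean-field product tilted by a pair potential, which solves a linear equation. The error tends to zero for Newton's equations with any square-integrable force. It is $\tilde O(N^{-1/4})$ for the two-dimensional Coulomb force and $\tilde O(N^{-1/2})$ for inviscid point vortices. In all three cases, any $o(N)$ particles are asymptotically independent in total variation, and we compute the limiting distance from independence for $\alpha N$ particles.

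## 1 Introduction

The Vlasov equation and the two-dimensional Euler equation describe many weakly interacting particles through a single density $f_t$. They are usually justified by propagation of chaos: a fixed number $k$ of particles has a joint law close to $f_t^{\otimes k}$. This is classical for smooth forces (Braun and Hepp, 1977), and it is known for point vortices (Jabin and Wang, 2018) and square-integrable forces (Bresch et al., 2024).

The law of all $N$ particles is harder to describe, because it is generally not close to $f_t^{\otimes N}$. An approximation of the entire state is called a *norm approximation*. In quantum mechanics, such approximations are available for Coulomb interactions (Grillakis et al., 2010; Lewin et al., 2015). In classical mechanics, the results we know of need noise (Sznitman, 1984; Shiga and Tanaka, 1985) or smooth potentials (Maslov and Shvedov, 1994). Even for marginals, the hierarchy methods that give sharp rates or corrections for singular forces rely on diffusion, as Wang (2024) and Duerinckx and Jabin (2025) point out. This leaves the following problem.

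*Can the full law of a deterministic mean-field system with singular forces be described up to a vanishing error in total variation?*

We solve it using an idea from the analysis of generative models. Li, Di and Gu (2024) replace Girsanov's theorem by a bound on the total variation (TV) distance between two ODE flows, in which only one of the two laws is differentiated or averaged over. We design that one law ourselves, and therefore need no estimate on the true particle law. Our contributions are these.

- We construct an explicit pair-correlated law $q^N_t$ and bound its distance from the particle law by norms of kernels in at most three variables (Theorem 5.3).
- We show that the distance vanishes for every square-integrable force, in every dimension. We obtain the rate $N^{-1/4}\log^{5/2}N$ for the two-dimensional Coulomb force, which is not square-integrable, and $N^{-1/2}\log N$ for point vortices (Theorems 6.1, 6.2 and 6.4). The exponents do not deteriorate with time.
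- We determine how far chaos extends in these systems. It holds in TV for all blocks of size $o(N)$. For blocks of size $\alpha N$, the distance tends to an explicit limit, which is positive unless the pair potential vanishes (Corollary 5.4).

A recent preprint (Jabin and coauthors, 2026), which we have not seen, announces a duality approach to the two-dimensional Vlasov–Poisson limit and its fluctuations. We claim no priority for that limit or for weak Gaussian fluctuations. Our subject is the full law.

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$, $N\ge3$, $\ell=\log N$ and $M=\ell^2$. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_{L^1}$, with Lebesgue measure.

At time $t$, $\mathbb E$ is expectation under independent samples from $f_t$. For a kernel $h$ of $k$ variables, $\|h\|_p$ is its $L^p(f_t^{\otimes k})$ norm and $\mathbb E_i$ averages its $i$-th variable. Put $\Pi=\prod_i(1-\mathbb E_i)$, and call $h$ *canonical* if $\Pi h=h$. Set
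$$\Sigma h=\sum_{i_1,\dots,i_k\text{ distinct}}h(z_{i_1},\dots,z_{i_k}),\qquad Q[h]=\frac1{N-1}\sum_{i<j}h(z_i,z_j)\quad(k=2).$$
For symmetric canonical $h$, we have $\mathbb EQ[h]^2\le\|h\|_2^2$. Two-variable kernels are also viewed as operators on $L^2(f_t)$. The gradient $\nabla$ acts on all variables, and $\nabla_1$ on the first. Constants in $\lesssim$ depend only on the force, on $f$ and on the time horizon $T$, and $\tilde O$ hides powers of $\ell$.

## 2 Related Work

**Particle Systems with Noise.** Sznitman (1984) and Shiga and Tanaka (1985) identified the limit of the Girsanov density of the whole system. Ben Arous and Zeitouni (1999) proved chaos for blocks of size $o(N)$ in mean-field Gibbs models. Lacker (2023) obtained the sharp rate $k/N$ for marginals, and Wang (2024) extended it to vortices at large viscosity. Corrections to marginals were derived by Hess-Childs and Rowan (2023) for bounded forces, and by Duerinckx and Jabin (2025) for a class of square-integrable forces and short times. Jiang and Wu (2026a) studied chaos in TV for Riesz forces with noise. Pair-correlated reference measures have also been used in the entropy method for exclusion processes (Bodineau and Dagallier, 2024).

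**Deterministic Particle Systems.** For smooth forces, Maslov and Shvedov (1994) constructed asymptotics of the $N$-particle density, and Duerinckx (2021) proved sharp correlation bounds. Mean-field limits are known for forces less singular than $1/|x|$ (Hauray and Jabin, 2015), for bounded forces (Jabin and Wang, 2016), and for Coulomb forces with a cutoff (Lazarovici and Pickl, 2017) or monokinetic data (Serfaty, 2020). Bresch et al. (2024) proved convergence of fixed marginals for square-integrable forces. For vortices, Jabin and Wang (2018) bounded the entropy relative to $f_t^{\otimes N}$ uniformly in $N$, and Wang, Zhao and Zhu (2023) proved Gaussian fluctuations in negative Sobolev spaces. These results for singular forces do not approximate the full law in TV.

## 3 Problem Background

### 3.1 Deterministic Mean-Field Systems

We study the system
$$\dot Z_i=u^0(Z_i)+\frac1{N-1}\sum_{j\ne i}K(Z_i,Z_j),\qquad (Z_1,\dots,Z_N)(0)\sim f_0^{\otimes N},\tag{3.1}$$
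on a phase space $\mathbb X$, in two settings. Let $\mathsf g$ be the Green function of $-\Delta$ on $\mathbb T^2$.

- **Newton's equations.** Here $\mathbb X=\mathbb T^d\times\mathbb R^d$, $z=(x,v)$, $u^0=(v,0)$ and $K(z,z')=(0,F(x-x'))$, with $F\in L^1$.
- **Point vortices.** Here $\mathbb X=\mathbb T^2$, $z=x$, $u^0=0$ and $K(z,z')=F(x-x')$, with $F=\nabla^\perp\mathsf g$.

In both settings the vector fields are divergence-free.

Let $p^{N,\eta}_t$ be the density of (3.1) when $F$ is replaced by a mollification $F^\eta$. We let $p^N_t$ be any weak-$*$ limit point in $L^\infty$ as $\eta\to0$ with $N$ fixed, and write $p^{N,k}_t$ for its $k$-particle marginal. For vortices and repulsive Coulomb particles, energy conservation excludes collisions, so $p_t^N$ is the law of the actual singular flow. For other forces, our bounds hold for every limit point and also control any mass lost at infinite velocity.

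The mean-field equation is
$$\partial_tf+u_t\cdot\nabla f=0,\qquad u_t(z)=u^0(z)+\int K(z,z')f_t(z')\,dz'.\tag{3.2}$$

**Assumption 3.1 (Regular score).** The probability density $f$ is a smooth positive solution of (3.2) on $[0,T]$, and $\nabla^j\log f$ is bounded for $j=1,2,3$.

This assumption is in force throughout. Since $f$ is transported, the bounds pass from $f_0$ to $f_t$ as long as the mean field stays smooth. They allow any smooth positive vorticity, and velocity tails such as $e^{-\sqrt{1+|v|^2}}$.

The assumption gives $|\nabla^jf|\lesssim f$ and $f_t(x,v)\lesssim f_t(x',v)$. Hence the spatial density and the first three derivatives of $u_t$ are bounded. The flow of $u$ has bounded first and second derivatives and changes velocities by a bounded amount, so $f_t\lesssim f_0$.

### 3.2 Difficulties with the Product Reference

Put $\bar K=K-\mathbb E_2K$. The derivatives along the mean-field flow and along the particle flow are
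$$D=\partial_t+\sum_iu_t(z_i)\cdot\nabla_{z_i},\qquad \mathcal L=D+\frac1{N-1}\sum_{i\ne j}\bar K(z_i,z_j)\cdot\nabla_{z_i}.$$
The particle density is constant along the particle flow, whereas
$$\mathcal Lf^{\otimes N}=Q[H]f^{\otimes N},\qquad H(z,z')=\bar K(z,z')\cdot\nabla\log f(z)+\bar K(z',z)\cdot\nabla\log f(z').\tag{3.3}$$
The kernel $H$ is canonical, because $\mathbb E_2\bar K=0$ and $\bar K$ is divergence-free.

Thus $Q[H]$ is of order one even for smooth forces. The entropy method estimates it under the unknown law $p^N_t$, using its exponential moments under $f_t^{\otimes N}$. For the two-dimensional Coulomb force, even its variance is infinite.

## 4 Comparison with a Pair-Correlated Reference

**Lemma 4.1.** Let $q\in C^1([0,T]\times\mathbb X^N)$ satisfy $q_0=f_0^{\otimes N}$ and $|q|+|\nabla q|\le C_Nf^{\otimes N}$ for some finite $C_N$. Then
$$\max\Big\{\|p^N_t-q_t\|_{L^1},\ \Big|1-\int q_t\Big|\Big\}\le\int_0^t\|\mathcal Lq_s\|_{L^1}\,ds.$$

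Suppose that $b$ is the particle drift and $q$ is the law of an ODE with drift $b^*$. Then
$$\mathcal Lq=\big[\nabla\cdot(b-b^*)+(b-b^*)\cdot\nabla\log q\big]q,$$
and Lemma 4.1 becomes an integrated form of Lemma 4.2 of Li, Di and Gu (2024). Stating it through $\mathcal Lq$ lets us choose $q$ without constructing $b^*$.

We choose $q$ so that the term (3.3) cancels. Define
$$(B_ta)(z')=-\int a(z)\,\bar K(z,z')\cdot\nabla f_t(z)\,dz.$$
On two-variable kernels, let $\mathcal B=B_1+B_2$, where $B_i$ acts on the $i$-th variable. Let $U_{t,s}$ be composition, in each variable, with the mean-field flow from time $t$ back to time $s$. It is an isometry from $L^p(f_s^{\otimes k})$ to $L^p(f_t^{\otimes k})$ and commutes with $\Pi$.

**Definition 4.2.** The *pair potential* $W$ solves $DW+\mathcal BW=-H$ with $W_0=0$, in the sense that
$$W_t=-\int_0^tU_{t,s}(H_s+\mathcal B_sW_s)\,ds.\tag{4.1}$$

**Lemma 4.3.** Equation (4.1) has a unique solution with $\sup_t\|W_t\|_1<\infty$, and this solution is symmetric and canonical. If $\sup_t\|W_t\|_2<\infty$, there is $\delta\in(0,\frac12]$ such that $W_t\preceq(1-\delta)I$ on $[0,T]$.

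**Definition 4.4.** Let $W^\sharp_t=\Pi\big[(-M)\vee W_t\wedge M\big]$. The *pair-correlated law* is the probability density
$$q^N_t\ \propto\ f_t^{\otimes N}\exp\big(Q[W^\sharp_t]\wedge M\big).$$

The two truncations keep rare configurations from dominating the normalization. They affect only the reference law.

## 5 Unified Analysis for Singular Interactions

### 5.1 Trial Kernels

For singular forces, $W$ is too rough to be used in Lemma 4.1. We work with a smoother kernel and record the resulting errors.

**Definition 5.1.** A *trial kernel* is a function $\varphi\in C^1([0,T]\times\mathbb X^2)$, possibly depending on $N$, with the following properties. Each $\varphi_t$ is symmetric and canonical, $\varphi_0=0$, $|\varphi|\le M$, and $\nabla\varphi$ and $D\varphi$ are bounded.

**Definition 5.2.** The *error kernels* of $\varphi$ are $\mathcal E=D\varphi+\mathcal B\varphi+H$ and
$$\begin{aligned}
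G_3(z_1,z_2,z_3)&=\bar K(z_1,z_2)\cdot\nabla_1\varphi(z_1,z_3)+\bar K(z_2,z_1)\cdot\nabla_1\varphi(z_2,z_3),\\
G_2(z_1,z_2)&=\bar K(z_1,z_2)\cdot\nabla_1\varphi(z_1,z_2)+\bar K(z_2,z_1)\cdot\nabla_1\varphi(z_2,z_1),\\
G_1&=\mathbb E_2G_2.
\end{aligned}$$

We measure a kernel of $k$ variables by
$$[h]=\inf\big\{N^{k/2}\|h'\|_2+N^k\|h''\|_1:\ h=h'+h''\big\}.$$

### 5.2 Main Results for General Interactions

**Theorem 5.3.** Suppose $\sup_t\|W_t\|_2<\infty$. For every trial kernel $\varphi$,
$$\sup_{t\le T}\mathrm{TV}(p^N_t,q^N_t)\lesssim\frac1N+\underbrace{\sup_{t\le T}\|\varphi_t-W_t\|_2}_{\text{(I) Approximation}}+\int_0^T\bigg(\underbrace{\frac{[\mathcal E]}N}_{\text{(II) Defect}}+\underbrace{\frac{[G_3]}{N^2}}_{\text{(III) Three-body}}+\underbrace{\frac{[G_2]}{N^2}+\frac{[G_1]}N}_{\text{(IV) Two-body}}\bigg)dt.$$

Terms (I) and (II) are the cost of smoothing. Term (III) measures how a third particle disturbs a correlated pair, and term (IV) measures how the pair disturbs itself. The last two terms contain one derivative of $\varphi$, but they gain at least a factor $N^{-1/2}$ when estimated in $L^2$.

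**Corollary 5.4.** Suppose $\sup_s\|W_s\|_2<\infty$, and fix $t$ with $\mathrm{TV}(p^N_t,q^N_t)\to0$. Let $\lambda_j$ be the eigenvalues of $W_t$, and put $\gamma_j=\lambda_j/(1-\lambda_j)$.

(a) There is a constant $C$ such that, for all $k\le N$,
$$\mathrm{TV}(p^{N,k}_t,f_t^{\otimes k})\le\mathrm{TV}(p^N_t,q^N_t)+C\sqrt{k/N}.$$

(b) If $k/N\to\alpha\in[0,1]$, then
$$\mathrm{TV}(p^{N,k}_t,f_t^{\otimes k})\longrightarrow\mathrm{TV}\Big(\bigotimes_j\mathcal N(0,1+\alpha\gamma_j),\ \bigotimes_j\mathcal N(0,1)\Big).$$
The limit is less than one. It is zero exactly when $\alpha=0$ or $W_t=0$.

(c) For every centered $a\in L^2(f_t)$, the law of $N^{-1/2}\sum_ia(z_i)$ under $p^N_t$ converges to $\mathcal N\big(0,\langle a,(I-W_t)^{-1}a\rangle\big)$.

Part (c) requires no smoothness of $a$. For example, it covers the number of particles in an arbitrary measurable set.

## 6 Application to Specific Interactions

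In each case below we also prove $\sup_t\|W_t\|_2<\infty$, so Corollary 5.4 applies.

### 6.1 Square-Integrable Forces

**Theorem 6.1.** For Newton's equations in any dimension, with $F\in L^2(\mathbb T^d)$,
$$\sup_{t\le T}\mathrm{TV}(p^N_t,q^N_t)\to0.$$

The force need not be odd, continuous or a gradient.

### 6.2 The Two-Dimensional Coulomb Force

For this force $H\notin L^2$. However, two particles spend little time close together, so the integral of $H$ along their trajectories does belong to $L^2$. We smooth an encounter that occurred a time $\tau$ ago at the scale $N^{-1/2}(\tau+N^{-1})$. Current encounters are then cancelled almost exactly, while older ones have controlled derivatives.

**Theorem 6.2.** For Newton's equations with $d=2$ and $F=\pm\nabla\mathsf g$,
$$\sup_{t\le T}\mathrm{TV}(p^N_t,q^N_t)\lesssim N^{-1/4}\log^{5/2}N.$$

Corollary 5.4(a) turns this into a quantitative derivation of the two-dimensional Vlasov–Poisson equation in total variation.

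**Corollary 6.3.** In this setting, for each $t\le T$ there is a constant $C$ such that, for all $k\le N$,
$$\mathrm{TV}(p^{N,k}_t,f_t^{\otimes k})\le C\big(\sqrt{k/N}+N^{-1/4}\log^{5/2}N\big).$$

### 6.3 Point Vortices

**Theorem 6.4.** For point vortices, $W$ is bounded and
$$\sup_{t\le T}\mathrm{TV}(p^N_t,q^N_t)\lesssim N^{-1/2}\log N.$$

## 7 Conclusion

For three classes of singular deterministic systems, one pair potential captures all the dependence that total variation can detect as $N\to\infty$. Every expectation in the proof is taken under an explicit reference law, so the proof does not need to follow close encounters in the true dynamics.

**Limitation and Future Work.** We have not proved that the exponents $1/4$ and $1/2$ are optimal. Assumption 3.1 excludes Maxwellian velocity tails, which would require weighted estimates. The three-dimensional Coulomb force is not covered.

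## Appendix A. Comparison with the Closest Work

Correcting a product state by pair excitations is Bogoliubov's idea, and Maslov and Shvedov (1994) applied it to the classical Liouville equation with smooth potentials. Theorem 5.3 involves no derivative of the force, and it allows error kernels of infinite variance.

Bresch et al. (2024) solve a backward equation for an observable of finitely many particles. On the torus and under Assumption 3.1, which is more restrictive than their hypothesis on $f$, Theorem 6.1 treats all bounded observables of all $N$ particles at once. Compared with Duerinckx and Jabin (2025), we need no noise, no potential structure and no restriction to short times.

The comparison principle is that of Li, Di and Gu (2024), and our proof of it by characteristics follows Huang, Huang and Lin (2024). The additional ingredients are the estimate for U-statistics under a tilted law (Lemma C.2) and the time-dependent smoothing of Appendix F.

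## Appendix B. Proofs of Lemmas 4.1 and 4.3

*Proof of Lemma 4.1.* Let $\Psi_t$ be the mollified particle flow, and let $\mathcal L^\eta$ be the derivative along it. The flow preserves volume, so $p_t^{N,\eta}\circ\Psi_t=q_0$. Hence
$$(q_t-p_t^{N,\eta})\circ\Psi_t=\int_0^t(\mathcal L^\eta q_s)\circ\Psi_s\,ds.$$
Integrating gives
$$\Big|1-\int q_t\Big|\le\|q_t-p_t^{N,\eta}\|_{L^1}\le\int_0^t\|\mathcal L^\eta q_s\|_{L^1}\,ds.$$
The bounds on $\nabla q$ and on the spatial density give $\|(\mathcal L^\eta-\mathcal L)q_s\|_{L^1}\le C_N'\|F^\eta-F\|_{L^1}\to0$. The $L^1$ norm is lower semicontinuous under weak-$*$ limits, which proves the claim. ∎

**Lemma B.1.** The operators $U_{t,s}$, $\Pi$ and $\mathcal B_t$ are uniformly bounded on $L^p$ for $1\le p\le\infty$, on $C^1_b$, and, for vortices, on the Sobolev spaces $H^1$ and $H^2$. In each of these norms, the equation
$$\varphi_t=\Pi\psi_t-\int_0^tU_{t,s}\mathcal B_s\varphi_s\,ds\tag{B.1}$$
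has a unique bounded solution, with $\sup_t\|\varphi_t\|\lesssim\sup_t\|\psi_t\|$. The solution is canonical, and it is symmetric if $\psi$ is.

If $\psi$ is $C^1$ with $\psi,\nabla\psi,D\psi$ bounded, then the same holds for $\varphi$, and $D\varphi+\mathcal B\varphi=\Pi D\psi$.

*Proof.* The bounds for $U$ follow from the regularity of the flow, and those for $\Pi$ from differentiation under the integral. The kernel of $B$ with respect to $f$ is at most $C(1+|F(x-x')|)$ in absolute value, so Schur's test gives the $L^p$ bounds.

Up to a constant of size $O(\|a\|_1)$,
$$Ba(z')=-\int F(y)\cdot m(x'+y)\,dy,$$
where $m=\int a\nabla_vf\,dv$ for Newton's equations and $m=a\nabla f$ for vortices. Derivatives may be placed on $m$. This gives the Sobolev bounds, and also
$$|Ba(z')|+|\nabla Ba(z')|\lesssim\int\big(1+|F(x-x')|\big)\big(|a|+|\nabla a|\big)(z)\,f(z)\,dz.\tag{B.2}$$
Derivatives in the other variable commute with $B$, so $\mathcal B$ is bounded on $C_b^1$.

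Picard iteration and Grönwall's inequality now solve (B.1). Since $Ba$ is always centered, $\mathcal B$ preserves canonical kernels. It also preserves symmetry.

In the $C^1$ case, the iterates and their gradients converge uniformly. They are jointly continuous by dominated convergence, as $f_t\lesssim f_0$. In coordinates moving with the mean-field flow, $D$ is the time derivative and $\Pi$ is independent of time. Differentiating (B.1) in these coordinates gives the last assertion. ∎

*Proof of Lemma 4.3.* Apply Lemma B.1 in $L^1$ with $\psi_t=-\int_0^tU_{t,s}H_s\,ds$. This gives the first statement.

For the second, conjugate by $U_{t,0}$, so that all operators act on $L^2(f_0)$. As operators, $H=-(B+B^*)$ and $\mathcal BW=BW+WB^*$. Thus $P=I-W$ solves
$$\dot P=-BP-PB^*,\qquad P_0=I.$$
By uniqueness, $P_t=S_tS_t^*$, where $\dot S=-BS$ and $S_0=I$. Since $\|S_t^{-1}\|\le\exp\int_0^T\|B_s\|\,ds$, we obtain $P_t\succeq\exp\big(-2\int_0^T\|B_s\|\,ds\big)I$. ∎

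## Appendix C. Proof of Theorem 5.3

We use two lemmas about independent samples. Both are proved in Appendix H.

**Lemma C.1.** Let $\varphi$ be symmetric and canonical, with $\|\varphi\|_2\le\Lambda$, $\|\varphi\|_\infty\le4M$ and $\varphi\preceq(1-\delta)I$, where $0<\delta\le\frac12$. Put $w=\exp(Q[\varphi]\wedge M)$. There are $\beta>1$, $C_0$ and $N_0$, depending only on $\Lambda$ and $\delta$, such that for $N\ge N_0$,
$$\mathbb E[w^\beta\mid z_1,z_2,z_3]\le C_0\quad\text{almost surely.}\tag{C.1}$$

**Lemma C.2.** Let $w\ge0$ be a symmetric function of $z_1,\dots,z_N$ satisfying (C.1). For every kernel $h$ of at most three variables,
$$\mathbb E\big[w\,|\Sigma\Pi h|\big]\le C(\beta,C_0)\,[h].$$

*Proof of Theorem 5.3.* Let $\varepsilon(t)$ be the sum of $1/N$ and the terms (II)–(IV). Since $\mathrm{TV}\le1$, we may assume that $N$ is large, that $\text{(I)}\le\delta/2$, and that $\int_0^T\varepsilon\le1$. By Lemma 4.3, Lemma C.1 then applies to each $\varphi_t$, with gap $\delta/2$ and $\Lambda=1+\sup_t\|W_t\|_2$. Write $Q=Q[\varphi_t]$ and $w=e^{Q\wedge M}$.

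**Computing the Residual.** Separate the interactions within a pair from those with a third particle. This gives
$$\mathcal LQ=Q[D\varphi]+\frac{\Sigma G_2+\Sigma G_3}{2(N-1)^2}.$$

The first summand of $G_3$ has mean zero in $z_2$ and in $z_3$. Integration by parts shows that its mean in $z_1$ is $(B_1\varphi)(z_2,z_3)$. The second summand is the first with $z_1$ and $z_2$ exchanged. Therefore
$$\Sigma G_3=\Sigma\Pi G_3+2(N-2)(N-1)\,Q[\mathcal B\varphi].$$
Since $G_2$ is symmetric,
$$\Sigma G_2=\Sigma\Pi G_2+2(N-1)\Sigma\Pi G_1+N(N-1)\mathbb EG_2.$$

Define $c(0)=0$ and $\dot c=\frac N{2(N-1)}\mathbb EG_2$. Integration by parts gives $\mathbb EG_2=-\mathbb E[\varphi H]$. Hence $\dot c$ is continuous and $|\dot c|\lesssim M$. Combining the identities above,
$$\mathcal R:=\mathcal LQ+Q[H]-\dot c=Q[\mathcal E]+\frac{\Sigma\Pi G_3+\Sigma\Pi G_2}{2(N-1)^2}+\frac{\Sigma\Pi G_1-Q[\mathcal B\varphi]}{N-1}.$$
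The kernels $\mathcal E$ and $\mathcal B\varphi$ are canonical, and $\|\mathcal B\varphi\|_2\lesssim1$. Lemma C.2 yields
$$\mathbb E\big[w|\mathcal R|\big]\lesssim\varepsilon(t).\tag{C.2}$$

**Applying Lemma 4.1.** Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
$$g(y)=e^y\vartheta(y-M),\qquad\tilde q=e^{-c}g(Q)f^{\otimes N}.$$
Then $\tilde q$ satisfies the hypotheses of Lemma 4.1, and by (3.3),
$$\mathcal L\tilde q=e^{-c}f^{\otimes N}\Big(g'(Q)\,\mathcal R+(g-g')(Q)\,\big(Q[H]-\dot c\big)\Big).$$

We have $|g'(Q)|\lesssim w$ and $|(g-g')(Q)|\lesssim w\mathbf 1_{Q\ge M-1}$. By (C.1),
$$\mathbb E\big[w\mathbf 1_{Q\ge M-1}\mid z_1,z_2\big]\le C_0e^{-(\beta-1)(M-1)}\lesssim N^{-2}.\tag{C.3}$$
The absolute value of the second term in parentheses therefore has expectation $\lesssim N^{-2}(N\|H\|_1+M)\lesssim1/N$. Together with (C.2), Lemma 4.1 gives
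$$\|p_t^N-\tilde q_t\|_{L^1}+\big|1-e^{-c(t)}\mathbb Eg(Q)\big|\lesssim\int_0^te^{-c(s)}\varepsilon(s)\,ds.\tag{C.4}$$

Chebyshev's inequality gives $\mathbb P(|Q|\le2\Lambda)\ge3/4$, so $\mathbb Eg(Q)\gtrsim1$. Thus (C.4) implies $e^{-c(t)}\lesssim1+\int_0^te^{-c}\varepsilon$. By Grönwall's inequality, $e^{-c}\lesssim1$. The right side of (C.4) is therefore $O(\int_0^T\varepsilon)$.

**Passing to $q^N$.** Clipping at $\pm M$ is the nearest-point projection onto $[-M,M]$, and it fixes $\varphi$. Since $\Pi$ is an $L^2$ contraction, both $\|W^\sharp-\varphi\|_2$ and $\|W^\sharp-W\|_2$ are at most (I). Also $|W^\sharp|\le4M$. So Lemma C.1 applies to $w^\sharp=\exp(Q[W^\sharp]\wedge M)$ as well.

Using $|w-w^\sharp|\le(w+w^\sharp)\,|Q[\varphi-W^\sharp]|$, Lemma C.2 and (C.3), we get
$$\mathbb E|g(Q)-w^\sharp|\lesssim\text{(I)}+1/N.$$
By (C.4), the function $e^{-c}w^\sharp f^{\otimes N}$ is within $O\big(\text{(I)}+\int_0^T\varepsilon\big)$ of $p_t^N$ in $L^1$, and its mass is within the same error of $1$. Its normalization is $q_t^N$, which proves the theorem. ∎

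## Appendix D. Proof of Corollary 5.4

Since $W_t^\sharp\to W_t$ in $L^2$, Lemma C.1 applies to $w=\exp(Q[W_t^\sharp]\wedge M)$ for large $N$. Thus $\mathbb Ew^\beta\lesssim1$ and, as above, $\mathbb Ew\gtrsim1$.

**Part (a).** These two bounds show that the entropy of $q^N_t$ relative to $f_t^{\otimes N}$ is bounded. By superadditivity, the $k$-particle marginal has relative entropy at most $C/\lfloor N/k\rfloor$. Pinsker's inequality and the triangle inequality give (a).

**Parts (b) and (c).** It suffices to treat $q_t^N$. Let $(e_j)$ be an orthonormal eigenbasis of $W_t$ on centered functions. Put
$$Y_j=N^{-1/2}\sum_ie_j(z_i),\qquad\Gamma_{J,R}(y)=\exp\Big(R\wedge\tfrac12\sum_{j\le J}\lambda_j(y_j^2-1)\Big).$$
By the law of large numbers, $Q[e_j\otimes e_j]-\frac12(Y_j^2-1)\to0$ in probability. The function $y\mapsto e^{y\wedge R}$ is bounded and $e^R$-Lipschitz. Hence
$$\limsup_N\mathbb E|w-\Gamma_{J,R}(Y)|\le Ce^{-(\beta-1)R}+e^R\Big(\sum_{j>J}\lambda_j^2\Big)^{1/2}.\tag{D.1}$$
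The right side vanishes as $J\to\infty$ and then $R\to\infty$.

Let $\xi$ be a standard Gaussian sequence. In the same limit, $\Gamma_{J,R}(\xi)$ converges in $L^1$ to $\Gamma(\xi)=\exp\big(\frac12\sum_j\lambda_j(\xi_j^2-1)\big)$. This function is integrable because $\sum_j\lambda_j^2<\infty$ and $\sup_j\lambda_j<1$. Tilting by $\Gamma$ makes the $\xi_j$ independent Gaussians with variances $1+\gamma_j$.

Write $Y=Y'+Y''$, where $Y'$ is the contribution of the first $k$ particles. The two parts are independent. Their first $J$ coordinates converge in law to those of $\sqrt\alpha\,\xi'$ and $\sqrt{1-\alpha}\,\xi''$, for independent standard Gaussian sequences $\xi',\xi''$. The functions $y\mapsto\mathbb E\Gamma_{J,R}(y+Y'')$ are uniformly bounded and converge locally uniformly. With $\xi=\sqrt\alpha\,\xi'+\sqrt{1-\alpha}\,\xi''$, estimate (D.1) gives
$$\mathrm{TV}(q_t^{N,k},f_t^{\otimes k})=\frac12\mathbb E\Big|\frac{\mathbb E[w\mid z_1,\dots,z_k]}{\mathbb Ew}-1\Big|\longrightarrow\frac12\mathbb E\Big|\frac{\mathbb E[\Gamma(\xi)\mid\xi']}{\mathbb E\Gamma(\xi)}-1\Big|.$$

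We can write $\xi'=\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,\xi^\perp$, with $\xi^\perp$ standard and independent of $\xi$. Under the tilt, $\xi'$ therefore has independent Gaussian coordinates with variances $1+\alpha\gamma_j$. This proves the formula in (b). The tilted law is absolutely continuous with respect to the standard one, and the two agree exactly when every $\alpha\gamma_j$ is zero.

For (c), insert the factor $\exp\big(isN^{-1/2}\sum_ia(z_i)\big)$ and use (D.1) with the joint central limit theorem. The limit is the law of $\sum_j\langle a,e_j\rangle\xi_j$ under the tilt, whose variance is $\sum_j\langle a,e_j\rangle^2/(1-\lambda_j)$. ∎

## Appendix E. Analysis of Square-Integrable Forces

*Proof of Theorem 6.1.* Here $\sup_t\|H_t\|_2<\infty$, so $\sup_t\|W_t\|_2<\infty$ by Lemma B.1.

Fix $\epsilon>0$. Choose a symmetric $h\in C_c^\infty([0,T]\times\mathbb X^2)$ with $\int_0^T\|H-h\|_2\,dt\le\epsilon$. Let $\varphi$ solve (B.1) with $\psi_t=-\int_0^tU_{t,s}h_s\,ds$. This kernel does not depend on $N$, and it is a trial kernel for large $N$.

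We have $\mathcal E=\Pi(H-h)$ and $\sup_t\|\varphi_t-W_t\|_2\lesssim\epsilon$. Since $\nabla\varphi$ is bounded and $F\in L^2$, the norms $\|G_j\|_2$ are bounded independently of $N$. Terms (III) and (IV) are therefore $O_\epsilon(N^{-1/2})$. Theorem 5.3 gives
$$\limsup_N\ \sup_t\mathrm{TV}(p^N_t,q^N_t)\lesssim\epsilon,$$
and $\epsilon$ was arbitrary. ∎

## Appendix F. Analysis of the Coulomb Force

We use that $F$ is odd and smooth away from $0$, with $|F|\lesssim|x|^{-1}$ and $|\nabla F|\lesssim|x|^{-2}$. For a pair $(z,z')$, let $r=|x-x'|$ be the torus distance, and put $\omega=1\wedge|z-z'|$. Note that $r\le\omega$.

**Lemma F.1.** Along any two mean-field trajectories, and for every $R>0$,
$$\int_0^T\omega_s\mathbf 1_{r_s\le R}\,ds\lesssim R\wedge1.$$
Consequently, for $0<\epsilon<1/4$,
$$\int_0^T\frac{\omega_s\,ds}{(r_s+\epsilon)^2}\lesssim\frac1\epsilon,\qquad\int_0^T\frac{\omega_s\,ds}{r_s+\epsilon}\lesssim\log\frac1\epsilon.\tag{F.1}$$

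*Proof.* The first integral is at most $T$, so it suffices to bound it by $CR$. Let $A=|z_0-z_0'|$. The flow is bi-Lipschitz, so $A/C_1\le|z_s-z_s'|\le C_1A$ on $[0,T]$. If $A\le2C_1R$, then $\omega_s\lesssim R$ and we are done.

Otherwise, let $\nu_s$ be the relative velocity. It satisfies $|\nu_s|+|\dot\nu_s|\lesssim A$. At any time $s_0$ with $r_{s_0}\le R$, we have $|\nu_{s_0}|\ge A/(2C_1)$.

Put $\theta=c_1/(1+A)$, with $c_1$ a small constant. For $|s-s_0|\le\theta$, we have $|\nu_s-\nu_{s_0}|\le|\nu_{s_0}|/2$, and the relative position moves by less than $1/2$. Hence
$$r_s\ge\frac{A|s-s_0|}{4C_1}-R.$$
So each interval of length $\theta$ meets $\{s:r_s\le R\}$ in a set of measure $O(R/A)$. We can cover $[0,T]$ by $O(1+A)$ such intervals, and $\omega_s\lesssim1\wedge A$. The product of these three bounds is $O(R)$.

To obtain (F.1), integrate the first bound in $R$ against $2(R+\epsilon)^{-3}$ and against $(R+\epsilon)^{-2}$. ∎

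*Proof of Theorem 6.2.* We may assume that $N$ is large.

**Constructing the Trial Kernel.** Let $\sigma=\nabla_v\log f$, which is bounded and Lipschitz, and put
$$h=F(x-x')\cdot\big(\sigma(z)-\sigma(z')\big).$$
The kernels $H$ and $h$ differ by functions of one variable, so $H=\Pi h$.

Fix a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\epsilon<1/4$, put $h^\epsilon=h\,\chi(r/\epsilon)$. Let $\nabla_v$ act on both velocities. Then
$$|h^\epsilon|\lesssim\frac\omega{r+\epsilon},\qquad|\nabla h^\epsilon|+|\partial_\epsilon h^\epsilon|\lesssim\frac\omega{(r+\epsilon)^2},\qquad|\nabla_vh^\epsilon|\lesssim\frac1\epsilon,\qquad|h-h^\epsilon|\lesssim\frac\omega r\mathbf 1_{r\le2\epsilon}.\tag{F.2}$$

Set $\epsilon(\tau)=N^{-1/2}(\tau+N^{-1})$ and
$$\psi_t=-\int_0^tU_{t,s}h_s^{\epsilon(t-s)}\,ds.$$
Let $\varphi$ solve (B.1). By (F.1) and Lemma B.1, $\|\psi\|_\infty+\|\varphi\|_\infty\lesssim\ell$. Hence $\varphi$ is a trial kernel, and its defect is
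$$\mathcal E_t=\Pi\big(h_t-h_t^{\epsilon(0)}\big)-N^{-1/2}\,\Pi\int_0^tU_{t,s}\,\partial_\epsilon h_s^{\epsilon}\big|_{\epsilon=\epsilon(t-s)}\,ds.\tag{F.3}$$

**Bounding Term (I).** Put $J_R=R^{-1}\int_0^tU_{t,s}(\omega\mathbf 1_{r\le R})\,ds$. Lemma F.1 gives $\|J_R\|_\infty\lesssim1$. The bounded spatial density gives $\|J_R\|_1\lesssim R$. Hence $\|J_R\|_2\lesssim R^{1/2}$.

Summing over dyadic $R\le1$ bounds $\int_0^tU_{t,s}|h_s|\,ds$ in $L^2$. By Lemma B.1, $\sup_t\|W_t\|_2<\infty$. Summing only over dyadic $R\lesssim N^{-1/2}$, and using the last bound in (F.2), gives
$$\sup_t\|\varphi_t-W_t\|_2\lesssim N^{-1/4}.$$

**Bounding Term (II).** Define
$$I_t=\int_0^tU_{t,s}\frac\omega{(r+\epsilon(t-s))^2}\,ds.$$
Split this integral into $O(\ell)$ pieces $I_t^\lambda$, according to the dyadic range $\lambda\le t-s+N^{-1}<2\lambda$. On each piece, (F.1) and integration in $z'$ give
$$\|I^\lambda_t\|_\infty\lesssim\frac{N^{1/2}}\lambda,\qquad\sup_z\|I_t^\lambda(z,\cdot)\|_1\lesssim\lambda\ell.\tag{F.4}$$
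Interpolating between these bounds and summing over $\lambda$,
$$\sup_z\|I_t(z,\cdot)\|_2\lesssim\ell^{3/2}N^{1/4},\qquad\|I_t\|_\infty\lesssim N^{3/2}.\tag{F.5}$$
Estimate the first term of (F.3) in $L^1$ and the second in $L^2$. This gives
$$\frac{[\mathcal E]}N\lesssim N\epsilon(0)+N^{-1/2}\|I_t\|_2\lesssim\ell^{3/2}N^{-1/4}.$$

**Bounding the Derivatives of $\varphi$.** By (F.2), $|\nabla\psi_t|\lesssim I_t$, so $\nabla\psi$ obeys the bounds (F.5).

Velocity derivatives are smaller. The derivative of the position at time $s$ with respect to the velocity at time $t$ is $O(t-s)$. Hence, by (F.2) and (F.4),
$$|\nabla_v\psi_t|\lesssim\sum_\lambda\lambda I^\lambda_t+\int_0^t\frac{ds}{\epsilon(t-s)}\lesssim\ell N^{1/2}.$$
Since $\psi$ is symmetric, all these bounds also hold for $\Pi\psi$.

Split $F=F'+F''$, with $F''=F\mathbf 1_{|x|\le N^{-3}}$. Then
$$\|F'\|_{L^2}\lesssim\ell^{1/2},\qquad\|F''\|_{L^1}\lesssim N^{-3}.\tag{F.6}$$
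Use (B.2) in the variable on which $B$ acts, and differentiate under the integral in the other. With (F.5) and (F.6), this gives
$$\|\mathcal B\Pi\psi\|_{C^1_b}\lesssim\ell^{1/2}\cdot\ell^{3/2}N^{1/4}+N^{-3}\cdot N^{3/2}\lesssim\ell^2N^{1/4}.$$

The difference $\zeta=\varphi-\Pi\psi$ solves $\zeta_t=-\int_0^tU_{t,s}\mathcal B_s(\Pi\psi_s+\zeta_s)\,ds$. Grönwall's inequality gives $\|\zeta_t\|_{C_b^1}\lesssim\ell^2N^{1/4}$. Therefore
$$\sup_z\|\nabla\varphi(z,\cdot)\|_2\lesssim\ell^2N^{1/4},\qquad\|\nabla_v\varphi\|_\infty\lesssim\ell N^{1/2}.\tag{F.7}$$

**Bounding Terms (III) and (IV).** The kernels $G_j$ contain only velocity derivatives of $\varphi$, and $|\bar K|\lesssim1+|F'|+|F''|$. In each summand of $G_3$, we first integrate the variable on which $\varphi$ does not depend. For $G_1$, we use the Cauchy–Schwarz inequality in the averaged variable. By (F.6) and (F.7),
$$\begin{aligned}
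N^{-2}[G_3]&\lesssim N^{-1/2}\ell^{1/2}\|\nabla\varphi\|_2+N^{-2}\|\nabla_v\varphi\|_\infty\lesssim\ell^{5/2}N^{-1/4},\\
N^{-2}[G_2]&\lesssim\big(N^{-1}\ell^{1/2}+N^{-3}\big)\|\nabla_v\varphi\|_\infty\lesssim\ell^{3/2}N^{-1/2},\\
N^{-1}[G_1]&\lesssim N^{-1/2}\big(\ell^{1/2}\|\nabla\varphi\|_2+N^{-3}\|\nabla_v\varphi\|_\infty\big)\lesssim\ell^{5/2}N^{-1/4}.
\end{aligned}$$
Theorem 5.3 now gives the result. ∎

## Appendix G. Analysis of Point Vortices

*Proof of Theorem 6.4.* Put $h=F(x-x')\cdot\big(\nabla\log f(x)-\nabla\log f(x')\big)$. This kernel is bounded and $H=\Pi h$, so $W$ is bounded by Lemma B.1.

Let $N$ be large, $\epsilon=N^{-1/2}$ and $h^\epsilon=h\,\chi(r/\epsilon)$. Since $|\nabla^jF|\lesssim|x|^{-1-j}$, we have
$$\|h-h^\epsilon\|_2\lesssim\epsilon,\qquad|\nabla^jh^\epsilon|\lesssim(r+\epsilon)^{-j}\quad(j=0,1,2).$$
Let $\varphi$ solve (B.1) with $\psi_t=-\int_0^tU_{t,s}h_s^\epsilon\,ds$. Then $\mathcal E=\Pi(h-h^\epsilon)$, and Lemma B.1 gives
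$$\|\varphi-W\|_2\lesssim\epsilon,\qquad\|\varphi\|_\infty\lesssim1,\qquad\|\varphi\|_{H^1}\lesssim\ell^{1/2},\qquad\|\varphi\|_{H^2}\lesssim\epsilon^{-1}.$$
So $\varphi$ is a trial kernel, and terms (I) and (II) are $O(N^{-1/2})$.

The bounded part $\bar K-K$ contributes $O(\ell^{1/2})$ to each $\|G_j\|_2$. It remains to estimate the $G_j$ with $K$ in place of $\bar K$.

**Bounding Term (III).** Since $F$ is odd,
$$G_3=F(x_1-x_2)\cdot\big(\nabla_1\varphi(x_1,x_3)-\nabla_1\varphi(x_2,x_3)\big).$$
For fixed $y=x_1-x_2$, the squared $L^2$ norm of the difference is $\lesssim\min\{\ell,|y|^2\epsilon^{-2}\}$. Hence
$$\|G_3\|_2^2\lesssim\int_{\mathbb T^2}|y|^{-2}\min\{\ell,|y|^2\epsilon^{-2}\}\,dy\lesssim\ell^2.$$
Term (III) is therefore $O(\ell N^{-1/2})$.

**Bounding Term (IV).** We have $G_2=F(x_1-x_2)\cdot\Xi$, where $\Xi=\nabla_1\varphi(x_1,x_2)-\nabla_1\varphi(x_2,x_1)$. Near the diagonal, use the coordinates $(x_1,x_2)=(m+y/2,m-y/2)$. Then $\Xi$ is odd in $y$, so it has mean zero on every circle centered at $y=0$. Wirtinger's inequality on these circles gives
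$$\int_{|y|<1/4}\frac{|\Xi|^2}{|y|^2}\,dy\le\int_{|y|<1/4}|\nabla_y\Xi|^2\,dy.$$
Hence $\|G_2\|_2\lesssim\|\varphi\|_{H^2}\lesssim N^{1/2}$.

Split the integral defining $G_1$ at $r=\epsilon$, and apply the Cauchy–Schwarz inequality to each part:
$$\|G_1\|_2\lesssim\epsilon\|G_2\|_2+\ell^{1/2}\|\Xi\|_2\lesssim\ell.$$
Term (IV) is at most $N^{-1}\|G_2\|_2+N^{-1/2}\|G_1\|_2\lesssim\ell N^{-1/2}$. Theorem 5.3 completes the proof. ∎

## Appendix H. Proofs of the Lemmas in Appendix C

*Proof of Lemma C.1.* Constants in this proof depend on $\Lambda$ and $\delta$, and $N$ is large. We first show that
$$\mathbb P(Q[\varphi]>y)\le Ce^{-(1+\delta/4)y},\qquad1\le y\le M.\tag{H.1}$$

Let $L$ be the constant of Lemma I.1(b), and put $\theta=\delta/(4L)$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'=\sum_{j\le J}\lambda_je_j\otimes e_j$ collects the eigenvalues of $\varphi$ with $|\lambda_j|>\theta$. Then $J\le\Lambda^2/\theta^2$. The eigenvalue equation shows that these $e_j$ are centered and bounded by $4M/\theta$.

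The remainder is canonical, with $\|\varphi''\|_2\le\Lambda$, $\|\varphi''\|_{\rm op}\le\theta$ and $\|\varphi''\|_\infty\le CM^2$. For $1\le y\le M$, Lemma I.1(b) gives
$$\mathbb P\big(Q[\varphi'']>\delta y/2\big)\le L\exp\Big(-\min\Big\{\frac{\delta^2y^2}{4L\Lambda^2},\,2y,\,N^{1/4}\Big\}\Big)\le Ce^{-2y}.$$

For the finite-rank part, let $Y\in\mathbb R^J$ have coordinates $(N-1)^{-1/2}\sum_ie_j(z_i)$. Then
$$Q[\varphi']\le\frac{1-\delta}2|Y|^2+\frac{\Lambda}{2(N-1)}\sum_i\sum_{j\le J}e_j(z_i)^2.$$
By Hoeffding's inequality, the last term is at most a constant outside an event of probability $e^{-N/(CM^4)}$.

For a unit vector $e$ and $a>0$, Bernstein's inequality gives
$$\mathbb P(e\cdot Y>a)\le\exp\Big(-\frac{a^2}{2\big(1+2/N+CMa/\sqrt N\big)}\Big).$$
Fix $\kappa>0$, and apply this bound on a sufficiently fine finite net of the unit sphere. It gives $\mathbb P(|Y|^2/2>y)\le C_\kappa e^{-(1-\kappa)y}$ for $y\le2M$ and large $N$. Since $(1-\delta/2)/(1-\delta)\ge1+\delta/2$, a small $\kappa$ yields
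$$\mathbb P\big(Q[\varphi']>(1-\delta/2)y\big)\le Ce^{-(1+\delta/4)y},\qquad1\le y\le M.$$
This proves (H.1).

Now fix $z_1,z_2,z_3$. Since $\varphi$ is canonical, Hoeffding's inequality applies to the terms of $Q[\varphi]$ that involve these particles. Their sum is at most $1$ in absolute value, outside an event of conditional probability $Ce^{-N/(CM^2)}$. The same holds after the three particles are resampled. Hence
$$\mathbb P(Q[\varphi]>y\mid z_1,z_2,z_3)\le\mathbb P(Q[\varphi]>y-2)+Ce^{-N/(CM^2)}.$$
Integrating against $\beta e^{\beta y}$ over $y\le M$, with $\beta=1+\delta/8$, proves (C.1). ∎

*Proof of Lemma C.2.* Let $h$ have $k\le3$ variables. By (C.1) and symmetry, $\mathbb E[w\mid z_{i_1},\dots,z_{i_k}]\le C$. Therefore $\mathbb E[w|\Sigma\Pi h|]\le CN^k\|h\|_1$. It remains to prove that $\mathbb E[w|\Sigma\Pi h|]\le C$ when $N^{k/2}\|h\|_2=1$.

**Decomposing the Kernel.** For $J\subseteq\{1,\dots,k\}$, define
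$$a_J(z_J)=\big(N^{k-|J|}\,\mathbb E_{J^c}h^2\big)^{1/2}.$$
Then $a_\emptyset=1$ and $\mathbb Ea_J^2=N^{-|J|}$. Fix an order on the subsets. Let $h_J$ be the restriction of $h$ to the set where $J$ is the first maximizer of $I\mapsto a_I(z_I)$. Then $h=\sum_Jh_J$.

Fix $J$ and a value $y$ of the variables in $J$. Put $a=a_J(y)$ and $g=h_J(y,\cdot)$. The kernel $g$ vanishes unless $a\ge1$. For $I\subseteq J^c$, define
$$b_I=\big(N^{|J^c|-|I|}\,\mathbb E_{J^c\setminus I}\,g^2\big)^{1/2}.$$
We have $b_I\le a_{J\cup I}$, and $b_I=0$ wherever $a_{J\cup I}>a$. So $b_I\le a$. Also $N^{|I|}\mathbb Eb_I^2\le a^2$.

Let $p=\max\{2,\beta/(\beta-1)\}$. Lemma I.1(a), applied to any set of $N-|J|$ particles, gives
$$\mathbb E|\Sigma\Pi g|^p\le C\sum_IN^{|I|}\,\mathbb Eb_I^p\le Ca^p\mathbf 1_{a\ge1}\le Ca^{2p}.\tag{H.2}$$
When $J^c$ is empty, this bound is immediate.

**Summing over the Remaining Indices.** In $\Sigma\Pi h_J$, fix the indices assigned to the variables in $J$. There are at most $N^{|J|}$ choices. Expand $\prod_{j\in J}(1-\mathbb E_j)$, and represent each average by an independent copy of its variable.

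Each resulting term is an average of $\pm\Sigma\Pi\big(h_J(y,\cdot)\big)$, summed over the other particles. Here $y$ has law $f^{\otimes|J|}$ and is independent of those particles. Condition on $y$ and on the fixed particles, and apply Hölder's inequality with (C.1) and (H.2). The term contributes at most $C\,\mathbb Ea_J(y)^2=CN^{-|J|}$. Summing over the indices and over $J$ proves the claim. ∎

## Appendix I. Auxiliary Lemma

**Lemma I.1** (Giné, Latała and Zinn, 2000, Section 2 and Corollary 3.4). Let $z_1,\dots,z_N$ be independent and identically distributed.

(a) For $p\ge2$ and a kernel $h$ of $k$ variables,
$$\mathbb E|\Sigma\Pi h|^p\le C_{k,p}\sum_{I\subseteq\{1,\dots,k\}}N^{|I|}\,\mathbb E\Big[\big(N^{k-|I|}\,\mathbb E_{I^c}h^2\big)^{p/2}\Big].$$

(b) There is a universal constant $L$ such that, for every bounded symmetric canonical kernel $h$ of two variables and every $y>0$,
$$\mathbb P(|Q[h]|>y)\le L\exp\bigg(-\frac1L\min\bigg\{\frac{y^2}{\|h\|_2^2},\ \frac y{\|h\|_{\rm op}},\ \Big(\frac{y\sqrt N}{\|h\|_\infty}\Big)^{2/3},\ \Big(\frac{yN}{\|h\|_\infty}\Big)^{1/2}\bigg\}\bigg).$$

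The cited statements concern decoupled sums of canonical kernels. They transfer to the sums above by Theorems 3.1.1 and 3.4.1 of de la Peña and Giné (1999). On the right side of (a), $\Pi h$ may be replaced by $h$, because each $\mathbb E_i$ is a contraction in these mixed norms.
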